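# Bargaining Quasi-Newton Method for Fair Federated Learning at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated learning (FL) method is fair, in the sense studied here, if no client's loss ever increases. Hamidi and Ye (2025) combine this requirement with quasi-Newton information. For condition number $\kappa$ and inverse Hessians of relative error $\delta$, their rate theorem gives the linear factor $\kappa\delta$, which is informative only when $\kappa\delta<1$. We introduce **b**argaining **q**uasi-**N**ewton **fed**erated learning (BQN-Fed). For every $\delta>0$ and any number of clients, it is fair in every round and converges globally to a Pareto-optimal model with asymptotic factor

$$\rho=\frac{\sqrt\chi-1}{\sqrt\chi+1},\qquad \chi=\min\{\kappa,\,1+2\kappa\delta\}.$$

This factor is always below one and at most $\kappa\delta/2$. No deterministic method, fair or not, has a smaller dimension-free factor, even with one client. For $\kappa\delta\le1$ we also determine the whole round complexity of deterministic fair methods up to universal constants. Fairness provably slows the initial phase, but it costs nothing in the linear rate.

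## 1 Introduction

In FL, a server trains one model on the data of $K$ clients. An update that lowers the average loss can raise the loss of an individual client. This has motivated methods that treat the local losses as separate objectives and decrease all of them at once (Hu et al., 2022).

Hamidi and Ye (2025) proposed DQN-Fed to speed up such methods with curvature information. Their Theorem 4.6 considers an $L$-smooth, $\lambda$-strongly convex loss whose inverse Hessian is known up to relative error $\delta$. With $\kappa=L/\lambda$, its bound has three components: a damped initial phase, a quadratically convergent term, and a linear term $(\kappa\delta)^t$. On an ill-conditioned problem, it therefore requires very accurate matrices.

For a single loss, preconditioned conjugate gradients (PCG) offer a classical way around this requirement. With several clients there are two obstacles. First, each client has its own preconditioner, and the weights with which they should be combined depend on the unknown limit point. Second, accelerated methods take gradients at auxiliary points where some losses may be larger. This paper overcomes both obstacles with no loss in the rate.

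Our contributions are the following.

- We construct a fair method whose linear factor is $\rho$ for every $\delta>0$ (Theorem 4.4 and Corollary 4.7). It needs neither linearly independent gradients nor any nondegeneracy of the limit.
- We show that $\rho$ is optimal. This gives the leading term of the round complexity with its exact constant, which does not depend on $K$.
- For $\kappa\delta\le1$, we replace all three components of the earlier bound by matching upper and lower bounds (Corollary 4.8). One of the lower bounds separates fair methods from unrestricted ones.

## 2 Related Works

• **Common descent methods.** Multi-objective steepest descent (Fliege and Svaiter, 2000) needs $O(\kappa\log\frac1\epsilon)$ rounds on strongly convex losses (Tanabe et al., 2023). Momentum replaces $\kappa$ by $\sqrt\kappa$, also in monotone variants (see Nguyen, 2026), and Sampaio (2025) gives a lower bound of that order for span methods. These rates do not benefit from a small $\delta$. Momentum methods also evaluate gradients at extrapolated points, whereas we require descent at every point where a client computes anything.

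• **Second-order methods.** With exact Hessians, the multi-objective Newton method converges quadratically near a solution (Fliege et al., 2009). Global rates for regularized steps appear in Doikov and Nesterov (2022) and Wu et al. (2026). Multi-objective BFGS is asymptotically superlinear in a fixed dimension (Prudente and Souza, 2022), while our bounds are uniform in the dimension. Chen and Yang (2026) use conjugate directions with one common preconditioner, and point out that their decomposition generally fails for objective-wise matrices. Optimal methods with inexact Hessians have been studied for a single objective (Agafonov et al., 2024; Chen et al., 2026). We know of no earlier common descent method that attains the PCG factor with client-specific preconditioners.

• **Ideas used here.** Maximizing a product of gains is the bargaining rule of Nash (1950) and underlies the method of centres of Huard (1967). Navon et al. (2022) apply it to linearized losses, and Zhang et al. (2023) use it as an FL objective. We use the barrier and path-following theory in Nesterov (2004, Chapter 4). Distributed Newton–PCG on self-concordant functions appears in Zhang and Xiao (2015), and gradient differences are a standard substitute for Hessian–vector products. Our safeguarded step is a min–max form of cubic regularization (Nesterov and Polyak, 2006; Doikov and Nesterov, 2022).

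Theorem 4.6(a) adapts the resisting oracle of Nemirovski and Yudin (1983). A bound like Theorem 4.6(c) is due to Arjevani et al. (2019), and we include a proof for completeness. The main new results are Theorem 4.4, Theorem 4.6(b), and the two corollaries.

## 3 Notation and Preliminaries

### 3.1 Notation

Norms are Euclidean or spectral, and $\|s\|_A^2=s^\top As$. We write $\boldsymbol f=(f_1,\dots,f_K)$ and compare vectors componentwise. At a current model $\theta\in\mathbb R^d$,

$$g_k=\nabla f_k(\theta),\qquad H_k=\nabla^2f_k(\theta),\qquad \phi_k(s)=f_k(\theta+s)-f_k(\theta).$$

Constants in $O(\cdot)$ and $\Theta(\cdot)$ are universal unless stated otherwise.

### 3.2 Preliminaries and Definitions

Fix $0<\lambda<L$ and $M>0$. Every $f_k$ satisfies $\lambda I\preceq\nabla^2f_k\preceq LI$ and has an $M$-Lipschitz Hessian.

#### 3.2.1 Multi-objective minimization and fairness

We measure progress by the Pareto gap (Tanabe et al., 2023)

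$$u(\theta)=\max_y\min_k\,[f_k(\theta)-f_k(y)].$$

For $K=1$ this is the usual optimality gap. It vanishes if $0\in\operatorname{conv}\{g_k\}$. We assume $u(\theta^0)\le\Delta$.

**Lemma 3.1.** If $\boldsymbol f(y)\le\boldsymbol f(\theta)$, then

$$u(y)\le u(\theta)-\min_k[f_k(\theta)-f_k(y)],\qquad \|y-\theta\|^2\le 8u(\theta)/\lambda .$$

If $\boldsymbol f(\theta^t)$ is nonincreasing and $u(\theta^t)\to0$, then $\theta^t$ converges to a Pareto-optimal $\theta^*$, and $\|\theta^t-\theta^*\|^2\le8u(\theta^t)/\lambda$.

*Proof.* For the first inequality, insert the maximizer defining $u(y)$ into the definition of $u(\theta)$. For the second, strong convexity gives $f_k(\frac{\theta+y}2)\le f_k(\theta)-\frac\lambda8\|y-\theta\|^2$ for all $k$. Hence the sequence is Cauchy, and its limit satisfies the distance bound and $u(\theta^*)=0$. By the second inequality, $\boldsymbol f(y)\le \boldsymbol f(\theta^*)$ forces $y=\theta^*$. ∎

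#### 3.2.2 Newton-type information

In round $t$ the server broadcasts $\theta^t$. Each client returns its loss and gradient there, together with a symmetric matrix $B_k$ such that

$$\|B_k-H_k^{-1}\|\le\delta\|H_k^{-1}\|.\tag{1}$$

The server knows $\lambda,L,M,\delta,\Delta$ and chooses $\theta^{t+1}$ from the replies received so far.

**Definition 3.2.** A method is *fair* if $\boldsymbol f(\theta^{t+1})\le\boldsymbol f(\theta^t)$ for all $t$, on every instance and for all replies satisfying (1). For $0<\epsilon<\Delta$, let $T_\epsilon^*$ be the least $T$ such that, in every dimension, some deterministic fair method guarantees $u(\theta^T)\le\epsilon$.

With $\chi$ and $\rho$ as in the abstract, put

$$\Gamma=\frac1{\log(1/\rho)},\qquad E=\frac{\lambda^3}{M^2},\qquad m=\Big(\frac\Delta E\Big)^{1/4},\qquad \ell=\log\Big(2+\log\frac\Delta\epsilon\Big),$$

$$T_0=\kappa\log\Big(1+\frac{\chi m}\kappa\Big),\qquad N=\min\{\chi,\sqrt{K\chi}\}\log(2K\chi).$$

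We set $\Gamma=0$ when $\delta=0$. Note that $\Gamma\le\sqrt\chi/2$, $T_0\le\chi m$, and $\rho\le(\chi-1)/4\le\kappa\delta/2$.

## 4 Motivation and Methodology

### 4.1 Motivation

Condition (1) provides a preconditioner however large $\delta$ is. Indeed,

$$H_k^{-1}\preceq B_k+\tfrac\delta\lambda I\preceq H_k^{-1}+\tfrac{2\delta}\lambda I\preceq(1+2\kappa\delta)H_k^{-1}.$$

Let $P_k=(B_k+\frac\delta\lambda I)^{-1}$ if $\chi<\kappa$, and $P_k=\lambda I$ otherwise. Then

$$P_k\preceq H_k\preceq\chi P_k.\tag{2}$$

By (2) and Taylor's theorem, both of the functions

$$\max_k\Big[g_k^\top s+\frac\chi2\|s\|_{P_k}^2\Big]+\frac M6\|s\|^3,\qquad \max_k g_k^\top s+\frac L2\|s\|^2\tag{3}$$

are upper bounds on $\max_k\phi_k(s)$. The *safeguarded step* minimizes each of them and uses the minimizer with the smaller value.

**Lemma 4.1.** If $u(\theta)\le U$, the safeguarded step $s$ increases no loss, and $u(\theta+s)\le(1-\alpha(U))U$, where

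$$\alpha(U)=\max\Big\{\frac1\kappa,\ \frac1\chi\max_{0\le a\le1}\big(a-a^3\sqrt{U/E}\big)\Big\}.$$

*Proof.* Write $u=u(\theta)$ and let $z$ minimize $\max_k\phi_k$. Then $\phi_k(z)\le-u$ for all $k$, and strong convexity gives $\|z\|^2\le2u/\lambda$. At $s=az/\chi$, the first function in (3) is at most

$$\frac1\chi\Big[\max_k\phi_k(az)+\frac M3a^3\|z\|^3\Big]\le-\frac u\chi\big(a-a^3\sqrt{u/E}\big).$$

At $s=z/\kappa$, the second is at most $\max_k\phi_k(z)/\kappa=-u/\kappa$. So every loss falls by at least $\alpha(u)u$. Apply Lemma 3.1, noting that $\alpha$ is nonincreasing and at most one. ∎

Near the solution, this guarantees only a factor of about $1-1/\chi$ in the gap. To obtain $\rho^2$ we want to use PCG, which does not apply to the nonsmooth maximum in (3). We therefore maximize the *product* of the clients' gains. Its negative logarithm is smooth, and its Hessian inherits the bound (2) however unequal the gains are.

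### 4.2 Methodology

Assume $\delta>0$, so that $\chi>1$. The construction has two stages: (i) solving a bargaining problem with matrix–vector products, and (ii) obtaining these products from fair rounds.

#### 4.2.1 Stage 1, bargaining over quadratic models

Suppose $0\notin\operatorname{conv}\{g_k\}$. Let $Q_k\succ0$ be known matrices, and let $A_k$ be unknown symmetric matrices with $Q_k\preceq A_k\preceq\chi Q_k$. Define

$$q_k(s)=g_k^\top s+\tfrac12s^\top A_ks,\qquad \Omega=\{s:q_k(s)<0\ \ \forall k\},\qquad \Psi(s)=-\sum_k\log(-q_k(s)).$$

The set $\Omega$ is nonempty and bounded. One *product* reveals $(A_1v,\dots,A_Kv)$ for a single vector $v$.

**Theorem 4.2.** For $0<\eta\le1/64$, a deterministic procedure using at most

$$\frac\Gamma2\log\frac1\eta+O\Big(N+\sqrt\chi\log\log\frac1\eta\Big)$$

products finds $s\in\Omega$ such that

$$\Psi(s)-\min\Psi\le\eta,\qquad -q_k(s)\ge\frac{-q_k(y)}{8K}\quad\text{for all }y\in\Omega\text{ and all }k.\tag{4}$$

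The procedure and the proof are in Appendix A.

#### 4.2.2 Stage 2, fair probing

Suppose $u(\theta)\le U$, and set

$$R=\sqrt{8U/\lambda},\qquad \sigma=MR,\qquad \xi=\frac{\sigma(\chi-1)}{2(\chi+1)},\qquad Q_k=P_k+(\sigma-\xi)I.$$

Let $\bar g\ne0$ be the shortest vector in $\operatorname{conv}\{g_k\}$. Put $\omega=\|\bar g\|$ and $p=-\bar g/\omega$, so that $g_k^\top p\le-\omega$ for all $k$. With $G=\max_k\|g_k\|$, define

$$\beta=\frac\omega{2G},\quad \gamma=\frac{\omega^2}{16K(L+2\sigma)},\quad r=\min\Big\{\frac\omega{4L},\frac\gamma G,\frac{\beta\xi}{3M\sqrt{2d}}\Big\},\quad h=\frac r{2d+2}.$$

A *probe* with $\|v\|\le1$ is one round in which the global model moves from its present position $x$ to $x^+=x+h(p+\beta v)$. It yields

$$D_k(v)=\big(\nabla f_k(x^+)-\nabla f_k(x)\big)/h.$$

A *bargaining phase* first probes with $v=0$ and then runs Stage 1. The vectors requested by Stage 1 are orthonormalized as they arrive, giving $v_1,v_2,\dots$. For each new $v_i$ the server makes one probe, computes $y_{k,i}=(D_k(v_i)-D_k(0))/\beta$, and uses

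$$\sigma v_i+y_{k,i}+\sum_{j<i}\big(v_i^\top y_{k,j}-v_j^\top y_{k,i}\big)v_j\tag{5}$$

as the value of $A_kv_i$. Requests are answered by linearity. When Stage 1 returns $s$, the model moves to $\theta+s$, where $\theta$ is the model at the start of the phase.

**Theorem 4.3.** A bargaining phase takes at most two rounds more than the product bound of Theorem 4.2. No loss increases in any of its rounds, and

$$u(\theta+s)\le2\eta U+MR^3.$$

The proof is in Appendix B.

### 4.3 BQN-Fed Algorithm

> **Algorithm 1: BQN-Fed.**
>
> **Input:** $\theta^0$, $\Delta$, $\epsilon$. Set $\theta=\theta^0$ and $U=\Delta$.
>
> While $U>\epsilon$:
>
> 1. From the replies at $\theta$, form $g_k$ and $P_k$. Stop if $0\in\operatorname{conv}\{g_k\}$.
> 2. If $U>E/8192$, take a safeguarded step and set $U\leftarrow(1-\alpha(U))U$.
> 3. Otherwise let $U'=\max\{\epsilon,\ U\sqrt{2048\,U/E}\}$. Run a bargaining phase with $\eta=U'/(64U)$, and set $U\leftarrow U'$.
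>
> **Output:** $\theta$.

### 4.4 Convergence results

We give two upper bounds, followed by the lower bounds that match them.

**Theorem 4.4 (Convergence rate of BQN-Fed).** For all $\delta>0$, $K$, $d$ and $0<\epsilon<\Delta$, BQN-Fed is fair and reaches $u\le\epsilon$ within

$$\frac{\log(\Delta/\epsilon)}{2\log(1/\rho)}+O\big(T_0+N\ell+\sqrt\chi\,\ell^2\big)$$

rounds.

**Theorem 4.5 (Accurate matrices).** If $0\le\kappa\delta\le1$, safeguarded steps alone reach $u\le\epsilon$ within $O(T_0+\ell+\Gamma\log(\Delta/\epsilon))$ rounds.

**Theorem 4.6 (Lower bounds).** Let $K\ge1$, and suppose a deterministic method guarantees $u(\theta^T)\le\epsilon<\Delta$ on all instances of dimension $d$.

(a) If $d\ge3T+1$, then $T\ge\frac\Gamma2\log\frac\Delta{2\epsilon}$.

(b) If $d=1$, $\kappa\ge13$, $\epsilon\le E\le\Delta$, and the method is fair, then $T\ge\frac17\big(\kappa\log(1+m/\kappa)-5\big)$.

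(c) If $d=1$, $\kappa\ge3$ and $\epsilon\le E\le\Delta$, then $T\ge\log_2(2+\log(E/\epsilon))-O(1)$.

Theorems 4.4 and 4.5 are proved in Appendix C, and Theorem 4.6 in Appendix D.

**Corollary 4.7 (Exact linear rate).** For every $\delta>0$ and every $K$,

$$\lim_{\epsilon\to0}\frac{T^*_\epsilon}{\log(1/\epsilon)}=\frac1{2\log(1/\rho)}.$$

Moreover, restarting BQN-Fed with targets $\Delta e^{-i^2}$, $i=1,2,\dots$, gives one fair sequence that converges to a Pareto-optimal $\theta^*$, with

$$\|\theta^t-\theta^*\|\le\sqrt{8\Delta/\lambda}\;\rho^{\,t-O(\sqrt t\log^2t)}\qquad(t\ge2).$$

Here the constant depends only on $\chi$, $m$ and $K$.

**Corollary 4.8 (Full round complexity).** If $\kappa\delta\le1$, $\kappa\ge13$ and $4\epsilon\le E\le\Delta$, then for every $K$,

$$T_\epsilon^*=\Theta\Big(\kappa\log\Big(1+\frac m\kappa\Big)+\log\Big(2+\log\frac\Delta\epsilon\Big)+\frac{\log(\Delta/\epsilon)}{\log(1/\rho)}\Big).$$

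Both corollaries are proved in Appendix E.

**Remark 4.9 (Comparison with DQN-Fed).** The rate theorem of Hamidi and Ye places its assumptions on the global loss, which is our case $K=1$. There, Corollary 4.7 replaces $\kappa\delta$ by $\rho$ and removes the restriction $\kappa\delta<1$. Their initial phase is taken from Polyak and Tremba (2020), where it lasts on the order of $M\|\nabla f(\theta^0)\|/\lambda^2$ steps. With $\Delta=\|\nabla f(\theta^0)\|^2/(2\lambda)$, our $m$ is at most the square root of that quantity.

Three points about the setting should be noted.

- The Lipschitz Hessian is absent from their statement, but the Polyak–Tremba estimate in their proof needs it. It cannot be dropped. Choosing $M$ so that $E=\epsilon$ in Theorem 4.6(b) forces order $\kappa\log\frac1\epsilon$ rounds as $\epsilon\to0$, even when $\delta=0$.
- For $K>1$, a fair method cannot in general reach the minimizer of the average loss. For the two losses $(\theta\pm1)^2$, no fair move leaves $\theta^0=1/2$. This is why our limit is a Pareto point.
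- Their proof analyzes a matrix-preconditioned update, although their algorithm uploads only a gradient and a scalar. BQN-Fed uploads matrices, but only in $O(T_0+\ell)$ rounds. When $\chi=\kappa$ it uses gradients alone.

**Remark 4.10 (The cost of fairness).** For $K=1$ and $\delta=0$, an unrestricted method completes the initial phase in $m^{4/7}$ rounds up to a logarithmic factor (Arjevani et al., 2019). By Theorem 4.6(b), a fair method needs order $m$ rounds when $m\le\kappa$.

## 5 Conclusion

With inverse Hessians of relative error $\delta$, the best dimension-free linear factor is $\rho$. It can be attained for any number of clients without ever increasing a client's loss. For $\kappa\delta\le1$, Corollary 4.8 gives the whole round complexity up to constants.

For large $\kappa\delta$, we have not shown that the additive terms in Theorem 4.4 are optimal. The lower bounds concern deterministic methods. The analysis assumes full participation and exact arithmetic, which matters because the probes are short, and it does not count server computation. We report no experiments.

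## Appendix A. Proof of Theorem 4.2

Let $s^*$ minimize $\Psi$ and put $\Psi^*=\Psi(s^*)$. Write $\|\cdot\|_s$ for the norm defined by $\nabla^2\Psi(s)$, $\|\cdot\|_s^*$ for its dual, and $\nu(s)=\|\nabla\Psi(s)\|_s^*$. The logarithmic barrier of $K$ convex quadratic inequalities is a $K$-self-concordant barrier. Thus (Nesterov, 2004, Sections 4.1–4.2):

**(S1)** If $b=\|z\|_s<1$, then $s+z\in\Omega$ and $(1-b)^2\nabla^2\Psi(s)\preceq\nabla^2\Psi(s+z)\preceq(1-b)^{-2}\nabla^2\Psi(s)$.

**(S2)** $\nu(s)\le\sqrt K$.

**(S3)** $\Psi(s)-\Psi^*\ge\nu(s)-\log(1+\nu(s))$. If $\nu(s)\le1/2$, then $\Psi(s)-\Psi^*\le\nu(s)^2$.

Divide the inequality $q_k(y)\ge q_k(s^*)+\nabla q_k(s^*)^\top(y-s^*)$ by $-q_k(s^*)$ and sum over $k$. Since $\nabla\Psi(s^*)=0$, we obtain the proportional fairness inequality

$$\sum_k\frac{q_k(y)}{q_k(s^*)}\le K\qquad(y\in\Omega).\tag{6}$$

### A.1 An inexact Newton step

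**Lemma A.1.** Let $\Phi$ be $\Psi$ plus a known linear function, and suppose $\|\nabla\Phi(s)\|_s^*\le b\le1/8$. With at most $2+\Gamma\log(2/b)$ products, one finds $s^+\in\Omega$ with $\|\nabla\Phi(s^+)\|_{s^+}^*\le4b^2$.

*Proof.* One product gives all $q_k(s)$ and $\nabla q_k(s)$. We have

$$\nabla^2\Psi(s)=\sum_k\frac{A_k}{-q_k(s)}+\sum_k\frac{\nabla q_k(s)\nabla q_k(s)^\top}{q_k(s)^2}.$$

Replacing $A_k$ by $Q_k$ in the first sum gives a known matrix $W$ with $W\preceq\nabla^2\Psi(s)\preceq\chi W$. A multiplication by $\nabla^2\Psi(s)$ costs one product.

Let $z^*=-\nabla^2\Psi(s)^{-1}\nabla\Phi(s)$, so that $\|z^*\|_s\le b$. Run $n=\lceil\Gamma\log(2/b)\rceil$ PCG iterations from zero with preconditioner $W$. By the classical Chebyshev bound, the result $z$ satisfies

$$\|z-z^*\|_s\le2\rho^n\|z^*\|_s\le b^2.$$

It is an orthogonal projection of $z^*$ in this norm, so $\|z\|_s\le b$. Put $s^+=s+z$. Then

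$$\nabla\Phi(s^+)=\nabla^2\Psi(s)(z-z^*)+\int_0^1\big[\nabla^2\Psi(s+az)-\nabla^2\Psi(s)\big]z\,da .$$

By (S1), $\|\nabla\Phi(s^+)\|^*_{s^+}\le\frac1{1-b}\big(b^2+\frac{b^2}{1-b}\big)\le4b^2$. ∎

### A.2 Reaching $\nu\le1/8$ with $O(N)$ products

For $s\in\Omega\cup\{0\}$, one product determines the functions

$$\bar q_k(y;s)=q_k(s)+\nabla q_k(s)^\top(y-s)+\tfrac\chi2\|y-s\|_{Q_k}^2\ \ge\ q_k(y).$$

Because $Q_k\preceq A_k$,

$$\bar q_k\big(s+(y-s)/\chi;\,s\big)\le(1-1/\chi)\,q_k(s)+q_k(y)/\chi.\tag{7}$$

Let $\mathcal M(s)$ minimize $-\sum_k\log(-\bar q_k(\cdot\,;s))$. The domain of this function is a subset of $\Omega$, and it is nonempty by (7). Start from $s_0=\mathcal M(0)$. We use the first route below if $\chi\le K$, and the second otherwise.

**Route 1.** Take $y=s^*$ in (7). For $s=0$ this gives $\Psi(s_0)-\Psi^*\le K\log\chi$. For $s\in\Omega$, concavity of the logarithm gives

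$$\Psi(\mathcal M(s))-\Psi^*\le(1-1/\chi)\big(\Psi(s)-\Psi^*\big).$$

After $O(\chi\log(2K\chi))$ applications of $\mathcal M$, the gap is at most $\frac1{200}<\frac18-\log\frac98$. By (S3), $\nu\le1/8$.

**Route 2.** Apply (6) to the quadratics $\bar q_k(\cdot\,;0)$, whose barrier is minimized at $s_0$. Together with (7), this gives for every $y\in\Omega$

$$-q_k(y)\le-\chi\,\bar q_k(y/\chi;0)\le-K\chi\,\bar q_k(s_0;0)\le K\chi|q_k(s_0)|.$$

So the quadratic polynomial $\psi(a)=q_k(s_0+a(y-s_0))$ takes values in $[-K\chi|q_k(s_0)|,\,0]$ on $[0,1]$. The identity $\psi'(0)=4\psi(\frac12)-3\psi(0)-\psi(1)$ yields $|\psi'(0)|\le4K\chi|q_k(s_0)|$.

Hence $c=\nabla\Psi(s_0)$ satisfies $|c^\top(y-s_0)|\le4K^2\chi$ on $\Omega$. Taking $y=s\pm z$ with $\|z\|_s<1$ shows that

$$\|c\|_s^*\le4K^2\chi\qquad(s\in\Omega).\tag{8}$$

Starting from $(s,\tau)=(s_0,1)$, we maintain $\|\nabla\Psi(s)-\tau c\|_s^*\le1/16$. By (S2), this implies $\|\tau c\|_s^*\le2\sqrt K$. Multiplying $\tau$ by $1-1/(32\sqrt K)$ therefore raises the residual to at most $1/8$. Lemma A.1 restores the bound $1/16$ with $O(\sqrt\chi)$ products.

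After $O(\sqrt K\log(2K\chi))$ repetitions, $\tau\le1/(64K^2\chi)$. Then (8) gives $\nu(s)\le1/8$.

### A.3 Reaching accuracy $\eta$

One more application of Lemma A.1, with $\Phi=\Psi$, gives $\nu\le1/16$. Define $b_j=\frac14(4\sqrt\eta)^{2^{-j}}$, so that $b_0=\sqrt\eta$ and $b_{j-1}=4b_j^2$. Let $J\ge0$ be the first index with $b_J\ge1/16$. Then $b_J\le1/8$ and $J=O(\log\log\frac1\eta)$.

Apply Lemma A.1 with $b=b_J,\dots,b_1$ in turn. The final point has $\nu(s)\le\sqrt\eta$, so $\Psi(s)-\Psi^*\le\eta$ by (S3). The number of products is at most

$$\sum_{j=1}^J\Big(2+\Gamma\log8+\Gamma\,2^{-j}\log\frac1{4\sqrt\eta}\Big)\le\frac\Gamma2\log\frac1\eta+O(\sqrt\chi\,J).$$

Finally, put $a_k=q_k(s)/q_k(s^*)$. By (6),

$$\sum_k(a_k-1-\log a_k)\le\Psi(s)-\Psi^*\le1.$$

Every summand is nonnegative, so $a_k\ge e^{-2}>1/8$. Inequality (6) also gives $-q_k(s^*)\ge-q_k(y)/K$ on $\Omega$. This proves (4). ∎

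## Appendix B. Proof of Theorem 4.3

**The probes are fair.** There are at most $d+1$ probes, and $\|p+\beta v\|\le3/2$. All of them therefore stay within distance $r$ of $\theta$. At any $x$ in that ball,

$$\nabla f_k(x)^\top(p+\beta v)\le-\omega+\beta G+\tfrac32Lr\le-\omega/8.$$

So each probe strictly decreases every loss.

**The answers are exact for nearby matrices.** Lipschitz continuity of the Hessian gives $\|D_k(v)-H_k(p+\beta v)\|\le\frac32Mr$. Thus $\varepsilon_{k,i}=y_{k,i}-H_kv_i$ has norm at most $3Mr/\beta\le\xi/\sqrt{2d}$.

Suppose $v_1,\dots,v_n$ have been probed, and extend them to an orthonormal basis. Define a symmetric matrix $Z_k$ by $v_j^\top Z_kv_i=v_j^\top\varepsilon_{k,i}$ for $i\le n$ and $j\ge i$, with zero entries when both indices exceed $n$. Then

$$\|Z_k\|_F^2\le2\sum_{i\le n}\|\varepsilon_{k,i}\|^2\le\xi^2.$$

Comparing coordinates shows that (5) equals $A_kv_i$ for every $i\le n$, where $A_k=H_k+\sigma I+Z_k$. By (2) and the choice of $\xi$,

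$$Q_k\preceq A_k\preceq\chi P_k+(\sigma+\xi)I\preceq\chi Q_k.$$

At every moment, then, the run of Stage 1 coincides with its run on a valid input. It must stop within the bound of Theorem 4.2, and its output satisfies (4) for the matrices $A_k$ defined at termination. We fix these matrices from now on. The first probe and the final move account for the two extra rounds.

**The models are upper bounds.** Since $\xi\le\sigma/2$, we have $\frac\sigma2I\preceq A_k-H_k\preceq\frac{3\sigma}2I$. For $\|y\|\le R$, the second-order Taylor remainder of $\phi_k$ is at most $\frac\sigma6\|y\|^2$ in absolute value. Hence

$$\phi_k(y)\le q_k(y)\le\phi_k(y)+MR^3\qquad(\|y\|\le R).\tag{9}$$

The set $\Omega$ lies in this ball. Otherwise, convexity and $q_k(0)=0$ would give a point of $\Omega$ of norm exactly $R$. All $\phi_k$ would be negative there by (9), and also slightly beyond it. This contradicts Lemma 3.1.

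**The final move is fair.** The point $y=\omega p/(L+2\sigma)$ satisfies $q_k(y)\le-\omega^2/(2(L+2\sigma))$ for all $k$. By (4) and (9), $\phi_k(s)\le-\gamma$. If $x$ is the position after the last probe, convexity gives

$$f_k(x)\ge f_k(\theta)-Gr\ge f_k(\theta)-\gamma\ge f_k(\theta+s).$$

**The gap decreases.** Let $\theta+y$ attain the maximum defining $u^+=u(\theta+s)$. Then $\phi_k(y)\le\phi_k(s)-u^+\le0$ for all $k$, so $\|y\|\le R$ by Lemma 3.1. Put $a=u^+-MR^3$. If $a\le0$ we are done, so assume $a>0$.

By (9), $q_k(y)\le q_k(s)-a$ for all $k$, and $\min_k(-q_k(s))\le\min_k(-\phi_k(s))\le U$. Therefore

$$\eta\ge\Psi(s)-\Psi(y)\ge\sum_k\log\Big(1+\frac a{-q_k(s)}\Big)\ge\log\Big(1+\frac aU\Big).$$

Thus $a\le(e^\eta-1)U\le2\eta U$. ∎

## Appendix C. Proofs of Theorems 4.4 and 4.5

### C.1 The initial phase

While $U>E/8192$, the quantity $y=(U/E)^{1/4}$ exceeds $1/10$. Taking $a=1/(10y)$ in Lemma 4.1 gives

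$$\alpha(U)\ge\max\{1/\kappa,\ 1/(11\chi y)\}.$$

Starting from any level at most $y$, within $O(\min\{\kappa,\chi y\})$ steps the level falls below $y/2$ or the initial phase ends. Its total length is therefore

$$O\Big(\sum_{i\ge0}\min\{\kappa,\ \chi m2^{-i}\}\Big)=O(T_0).$$

### C.2 Proof of Theorem 4.4

In a bargaining phase, $MR^3=\frac12U\sqrt{2048\,U/E}\le U'/2$ and $2\eta U=U'/32$. Also $U'\le U$, so $\eta\le1/64$. Lemma 4.1 and Theorem 4.3 now show by induction that the method is fair and that $u(\theta)\le U$ throughout.

At the first bargaining phase, $\log(E/(2048U))\ge\log4$. Every phase except the last multiplies this logarithm by $3/2$, and its total increase is at most $\log(\Delta/\epsilon)$. Hence there are $O(\ell)$ phases.

Since $1/\eta=64U/U'\le64\Delta/\epsilon$, each phase takes at most

$$\frac\Gamma2\log\frac U{U'}+O(N+\sqrt\chi\,\ell)$$

rounds. The logarithms telescope to at most $\log(\Delta/\epsilon)$. Adding the bound of C.1 completes the proof. ∎

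### C.3 Proof of Theorem 4.5

Put $\varrho=1-1/\chi\le2/3$. After the initial phase, the choice $a=1$ shows that the next bound satisfies $U^+\le U(\varrho+\sqrt{U/E})$. There are two kinds of steps.

If $\sqrt{U/E}\ge\varrho/4$, then $25U^+/E\le(25U/E)^{3/2}$. The quantity $\log(E/(25U))$ exceeds one and never decreases. As in C.2, there are $O(\ell)$ such steps before $U\le\epsilon$.

Otherwise $U^+\le\frac54\varrho\,U$. Since $\varrho=\rho(\sqrt\chi+1)^2/\chi\le4\rho$,

$$\tfrac54\varrho\le\min\{\tfrac56,\,5\rho\}\le(\tfrac56)^{9/10}(5\rho)^{1/10}\le\rho^{1/10}.$$

There are at most $1+10\Gamma\log(\Delta/\epsilon)$ steps of this kind. ∎

## Appendix D. Proof of Theorem 4.6

We give all clients the same loss $f$, so that $u=f-\min f$. Instances may be translated to match the given $\theta^0$. Since $\epsilon<\Delta$, we have $T\ge1$.

### D.1 Part (a)

The claim is trivial for $\delta=0$, so let $\delta>0$ and $\theta^0=0$. On $\mathbb R^{2T}$, with the convention $x_{2T+1}=0$, define

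$$F(x)=\frac L{2(1+\rho)^2}\sum_{j=1}^{2T}\big(x_j-\rho x_{j+1}-a\rho^{j-1}\big)^2,$$

where $a$ is chosen so that $F(0)=\Delta$. The map $x\mapsto(x_j-\rho x_{j+1})_j$ has singular values in $[1-\rho,1+\rho]$. Hence $\min F=0$, and $\nabla^2F$ has spectrum in $[L/\chi,L]$.

The Hessian is tridiagonal, and $\nabla F(0)$ is supported on the first coordinate. So if $x$ is supported on the first $t$ coordinates, then $\nabla F(x)$ is supported on the first $t+1$.

Fix a unit vector $v_0$. For $V=[v_1,\dots,v_{2T}]$ with $v_0,\dots,v_{2T}$ orthonormal, let

$$f(\theta)=\frac\lambda2(v_0^\top\theta)^2+F(V^\top\theta)+\frac L2\big\|(I-v_0v_0^\top-VV^\top)\theta\big\|^2.$$

Its Hessian $H$ is constant, has spectrum in $[\lambda,L]$, and satisfies $\|H^{-1}\|=1/\lambda$. The matrix

$$B=\frac1\lambda v_0v_0^\top+\frac{1+\chi}{2L}(I-v_0v_0^\top)$$

does not depend on $V$. It satisfies (1), because $\|B-H^{-1}\|\le(\chi-1)/(2L)\le\delta/\lambda$.

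For $t<T$, after seeing $\theta^t$, choose $v_{t+1}$ orthogonal to $v_0,\dots,v_t$ and to $\theta^0,\dots,\theta^t$. After seeing $\theta^T$, choose the remaining columns orthogonal to all the models. This is possible because $d\ge3T+1$. The reply at $\theta^t$ depends only on $v_0,\dots,v_{t+1}$, so all replies are consistent with the final $f$.

Since $V^\top\theta^T$ is supported on the first $T$ coordinates,

$$\epsilon\ge u(\theta^T)\ge\Delta\,\frac{\sum_{j=T+1}^{2T}\rho^{2j-2}}{\sum_{j=1}^{2T}\rho^{2j-2}}\ge\frac\Delta2\rho^{2T}.\qquad∎$$

### D.2 Part (b)

Here and in D.3 we rescale so that $\lambda=M=E=1$ and $L=\kappa$. The clients return exact inverse Hessians.

Run the method on $f(x)=x^2/2$ from $x_0=\sqrt{2\Delta}\ge m^2$. Suppose that $x_0,\dots,x_t\ge24$. By fairness these points are nonincreasing, and $s=x_t-x_{t+1}\ge0$.

Let $\psi\in C^2(\mathbb R)$ vanish on $(-\infty,0]$ and satisfy $\psi''(z)=\min\{z,\kappa-1\}$ for $z\ge0$. The loss

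$$\tilde f(x)=f(x)+\psi(x_t-x)$$

has a 1-Lipschitz second derivative with values in $[1,\kappa]$, and its initial gap is at most $\Delta$. It produces the same replies as $f$ at $x_0,\dots,x_t$. The method therefore chooses the same $x_{t+1}$ on $\tilde f$, and that move must be fair. Using also the concavity of $\psi''$ on $[0,\infty)$, we get

$$\frac{s^2}6\min\{s,\kappa-1\}\le\psi(s)\le f(x_t)-f(x_{t+1})\le x_ts.$$

It follows that

$$s/x_t\le\vartheta:=\max\{\sqrt{6/x_t},\ 6/(\kappa-1)\}\le1/2,$$

and so $\log(x_t/x_{t+1})\le2\vartheta$.

The function $\Lambda(x)=\kappa\log(1+\sqrt x/\kappa)$ satisfies $x\Lambda'(x)\le\frac12\min\{\kappa,\sqrt x\}$. Hence

$$\Lambda(x_t)-\Lambda(x_{t+1})\le\vartheta\min\{\kappa,\sqrt{x_t}\}\le7.$$

Since $\epsilon\le1$, some iterate up to round $T$ is below $24$. The claim follows from $\Lambda(24)<5$ and $\Lambda(x_0)\ge\kappa\log(1+m/\kappa)$. ∎

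### D.3 Part (c)

Fix a smooth function $\varphi$ supported in $[-1,1]$, with $|\varphi^{(i)}|\le1$ for $0\le i\le3$ and $c_0=\varphi'(0)>0$. Start with $x_0=0$, $F_0(x)=(x-\frac12)^2$ and $r_0=\frac12$. We maintain a loss $F_t$ that agrees with all replies at $x_0,\dots,x_t$, and whose minimizer $z_t$ is at distance at least $r_t$ from these points.

Given $x_{t+1}$, consider the two candidates

$$F_t(x)\qquad\text{and}\qquad F_t(x)+2^{-t-2}r_t^3\,\varphi\big((x-z_t)/r_t\big).$$

Both agree with the earlier replies. Summing the perturbations shows that every loss so obtained has second derivative in $[1,3]$, third derivative bounded by one, and initial gap at most one.

The two minimizers are at distance between $2^{-t-2}c_0r_t^2/3$ and $r_t/2$ from each other. One of them is therefore at distance at least $r_{t+1}=2^{-t}c_0r_t^2/24$ from all of $x_0,\dots,x_{t+1}$. Let $F_{t+1}$ be the corresponding candidate.

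The recursion gives $\log(1/r_T)=O(2^T)$. On $F_T$ we have $\epsilon\ge u(x_T)\ge r_T^2/2$, which proves the claim. ∎

## Appendix E. Proofs of Corollaries 4.7 and 4.8

**Corollary 4.7.** The limit follows from Theorems 4.4 and 4.6(a).

In the restarted method, run $i$ starts with the gap bound $\Delta e^{-(i-1)^2}$. By Theorem 4.4, it takes at most $\frac\Gamma2(2i-1)+C\log^2(i+1)$ rounds, where $C$ depends only on $\chi,m,K$. So the first $i$ runs end by round $\frac\Gamma2i^2+Ci\log^2(i+1)$.

The number $i$ of runs completed by round $t$ therefore satisfies $\frac\Gamma2i^2\ge t-O(\sqrt t\log^2t)$. Fairness and Lemma 3.1 give

$$\|\theta^t-\theta^*\|\le\sqrt{8\Delta/\lambda}\,e^{-i^2/2}=\sqrt{8\Delta/\lambda}\,\rho^{\Gamma i^2/2}.\qquad∎$$

**Corollary 4.8.** Put $S=\kappa\log(1+m/\kappa)$. Since $\chi\le3$, we have $T_0\le3S$, and Theorem 4.5 gives the upper bound.

For the lower bound, $T_\epsilon^*\ge1$ absorbs the additive constants in Theorem 4.6. The assumption $4\epsilon\le\Delta$ gives $\log\frac\Delta{2\epsilon}\ge\frac12\log\frac\Delta\epsilon$. Finally,

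$$\ell\le\log\big(2+\log(E/\epsilon)\big)+\log(1+4\log m)\le\log\big(2+\log(E/\epsilon)\big)+4S.$$

Each of the three terms is thus $O(T_\epsilon^*)$. ∎
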